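# Bounded Convex Drift Control of Brownian Motion Is Free of the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the global maximization of an expected reward over all feedback controls of the drift of a Brownian motion in $\mathbb{R}^d$. The actions range over a compact convex set of Euclidean radius at most $R$. The running reward is bounded by one and concave in the action. The terminal reward is any 1-Lipschitz function, for instance a feedforward neural network. We construct a Monte Carlo method that returns the optimal value and its gradient with root-mean-square error $\varepsilon$ after $Cd\,\varepsilon^{-4-\kappa}$ operations, where $\kappa>0$ is arbitrary and $C$ depends only on $\kappa$ and $R$. An operation is a vector operation, a random draw, an evaluation of the terminal reward, or one strongly concave maximization over the action set. The factor $d$ disappears when the running reward does not depend on the state and the gradient of the terminal reward is available. For a ball of actions and a running reward that is radial in the action, a second method, based on the sample maximum over two Gaussian actions, computes the value in $C\varepsilon^{-2-\kappa}$ operations in every dimension. We also show that every method must pay a factor exponential in $R^2$ when $d\ge R^2$.

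Keywords: Global optimization; stochastic control; Monte Carlo simulation; curse of dimensionality; Hamilton–Jacobi–Bellman equation.

MSC codes: 93E20, 65C05, 65M75, 65Y20, 90C26.

## 1 Introduction

Maximizing a conditional expectation over a continuum of actions is the basic step of numerical stochastic control. Li and Abbas-Turki (2023) propose to regress this expectation on a neural network and to take the largest of $n$ random outputs. For Leaky ReLU networks with uniform inputs they obtain a mean-square error $O(n^{-2/\alpha})$, where $\alpha$ can be as large as the dimension of the action. Their motivating example is a one-period problem in which a control and a noise are added to the state. They point out that a general control problem requires dynamic programming on top of this step. We ask whether the dynamic problem can be solved at a cost polynomial in the dimensions of both the state and the action. We answer positively for the continuous-time version of their example, with Brownian noise and a bounded convex action set.

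Regression and neural network schemes, such as those of Gobet et al. (2005), Han et al. (2018) and Huré et al. (2021), are the usual tools for this problem. Their error bounds involve approximation or training errors that are not known to be small at polynomial cost. Polynomial bounds exist for particular structures. These include the quadratic cost that is linearized by a logarithmic transform (cf. Kappen (2005)) and, in discrete time, certain problems with finitely many actions (Beck et al. (2023)) or with an entropy penalty (Meunier et al. (2025)).

The closest results concern the multilevel Picard method of E et al. (2019). It was analyzed for nonlinearities $H$ depending on the gradient $p$ by Hutzenthaler and Kruse (2020), Hutzenthaler et al. (2022) and Neufeld et al. (2023). Their polynomial bounds assume

$$|H(p)-H(p')|\le\sum_{j=1}^d L_j|p_j-p'_j|,\qquad\text{with }\sum_{j=1}^dL_j\text{ bounded in }d.\tag{1.1}$$

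In a control problem, (1.1) confines the actions to a box whose side lengths have a bounded sum. It fails for the unit ball, where $\sum_jL_j=d$, and for the cube inscribed in it, where $\sum_jL_j=\sqrt d$. The difficulty is that the usual gradient estimator, a function value times a Gaussian vector, amplifies errors by $\sqrt d$ in the Euclidean norm. This factor is paid again at each Picard iteration. To our knowledge, no cost polynomial in $d$ and $1/\varepsilon$ had been established even for $H(p)=|p|$.

We replace (1.1) by a Lipschitz condition in the Euclidean norm, with a fixed constant $R$. Theorem 2.1 gives the cost $O(d\,\varepsilon^{-4-\kappa})$, provided that a smooth regularization of $H$ can be evaluated. In a control problem this evaluation is a strongly concave maximization. The method splits the gradient of the value function into corrections of geometrically decreasing size. The small corrections are the expensive ones, so they are evaluated early along each simulated path and then held fixed. The factor $\sqrt d$ is then paid only once. When $H$ depends on $p$ only through $|p|$, Theorem 2.2 gives the value at the cost $O(\varepsilon^{-2-\kappa})$ with no dependence on $d$. It uses the randomization idea of Li and Abbas-Turki (2023), with Gaussian candidates in place of uniform ones.

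No concavity is required of the terminal reward, so the maximization is a global one. On the other hand, the diffusion coefficient is constant and uncontrolled, and the constants grow rapidly with $R$. Under (1.1), the earlier results remain better in other respects: Hutzenthaler et al. (2022) obtain the exponent $2+\kappa$, need no regularization, and let $H$ depend on the solution itself. We do not know whether the exponent 4 can be lowered for general action sets.

Section 2 formulates the problem and states the main results. Section 3 develops rules for the cost of nested expectations and constructs the approximation. Section 4 works out the cube and the ball. The proofs are gathered in Sections 5 and 6.

## 2 Random Maximization over Feedback Controls

Section 2.1 introduces the control problem and the assumptions. Section 2.2 states the cost of solving it. Throughout, $|\cdot|$ is the Euclidean norm, $Z$, $Z'$ and $\xi$ denote standard Gaussian vectors in $\mathbb{R}^d$, and $P_\tau g(x):=\mathbb{E}[g(x+\sqrt\tau Z)]$.

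### 2.1 Conditional expectation maximization in continuous time

Let $R\ge1$, and let $D_0$ be a nonempty compact convex subset of $\{z\in\mathbb{R}^d:|z|\le R\}$. Let $\varphi:\mathbb{R}^d\to\mathbb{R}$ be 1-Lipschitz. Let $\ell(t,x,z)$ be Borel, continuous and concave in $z\in D_0$, with $|\ell|\le1$. We maximize

$$\mathcal J(\zeta):=\mathbb{E}^\zeta\Big[\varphi(X_1)+\int_0^1\ell(t,X_t,\zeta_t)\,dt\Big],\qquad dX_t=\zeta_t\,dt+dW_t,\quad X_0=x,\tag{2.1}$$

over the progressively measurable controls $\zeta$ with values in $D_0$. The formulation is the weak one: $X$ is a Brownian motion under a reference measure, and $\mathbb{E}^\zeta$ refers to the Girsanov measure that gives it the drift $\zeta$.

The Hamiltonian and its regularization in the sense of Moreau (1965) and Nesterov (2005) are, for $\mu>0$,

$$H(t,x,p):=\max_{z\in D_0}\{z\cdot p+\ell(t,x,z)\},\qquad H_\mu(t,x,p):=\max_{z\in D_0}\Big\{z\cdot p+\ell(t,x,z)-\frac{\mu|z|^2}{2R}\Big\}.\tag{2.2}$$

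The dynamic programming equation is $\partial_tu+\frac12\Delta u+H(t,x,\nabla u)=0$ with $u(1,\cdot)=\varphi$. We use its integral form

$$p(t,\cdot)=\nabla P_{1-t}\varphi+\int_t^1\nabla P_{s-t}\big[H(s,\cdot,p(s,\cdot))\big]\,ds,\tag{2.3}$$

$$u(t,\cdot)=P_{1-t}\varphi+\int_t^1P_{s-t}\big[H(s,\cdot,p(s,\cdot))\big]\,ds.\tag{2.4}$$

The theorems only use the following features of the data. In particular, $H$ need not be of the form (2.2).

**Assumption 2.1** *(i) The function $\varphi$ is 1-Lipschitz.*

*(ii) The function $H$ is Borel and $|H(t,x,0)|\le1$. For some $R\ge1$, $|H(t,x,p)-H(t,x,p')|\le R|p-p'|$.*

**Assumption 2.2** *For every $\mu>0$, we are given a Borel function $H_\mu$, differentiable in $p$, such that $|H_\mu-H|\le R\mu$, $|\nabla_pH_\mu|\le R$, and $\nabla_pH_\mu$ is $(R/\mu)$-Lipschitz in $p$.*

**Property 2.1** *(i) Under Assumption 2.1, equation (2.3) has a unique bounded Borel solution $p$ on $[0,1)\times\mathbb{R}^d$. The function $u$ defined by (2.4) satisfies $\nabla u=p$.*

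*(ii) The functions (2.2) satisfy Assumptions 2.1 and 2.2, and $\nabla_pH_\mu$ is the maximizer in the definition of $H_\mu$. With $p_t:=p(t,X_t)$, every control satisfies*

$$u(0,x)-\mathcal J(\zeta)=\mathbb{E}^\zeta\int_0^1\big[H(t,X_t,p_t)-\zeta_t\cdot p_t-\ell(t,X_t,\zeta_t)\big]\,dt,\tag{2.5}$$

*and $u(0,x)=\sup_\zeta\mathcal J(\zeta)$.*

Identity (2.5) is the classical verification argument (cf. El Karoui et al. (1997)).

**Remark 2.1** *The regularization of Lasry and Lions (1986) provides a family $H_\mu$ for every Lipschitz $H$, but it may be expensive to evaluate when $H$ is not convex. The bounds equal to one in Assumption 2.1 are a normalization. If they equal $M\ge1$ instead, one replaces $\varphi$, $H(t,x,p)$ and $\varepsilon$ by $\varphi/M$, $H(t,x,Mp)/M$ and $\varepsilon/M$. The costs below therefore stay polynomial when $M$ grows polynomially in $d$.*

### 2.2 Performance of the Monte Carlo methods

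An *operation* is one of the following:

– an evaluation of the data at one point, where each theorem specifies the data;

– a draw of a standard Gaussian vector, or of a Gaussian or uniform scalar;

– a linear combination or an inner product of two vectors, or an elementary scalar operation.

Apart from the evaluations, an operation amounts to $O(d)$ scalar operations and draws. The algorithms see the problem only through the evaluations, and all the bounds on the number of operations are deterministic.

**Theorem 2.1** *Let Assumptions 2.1 and 2.2 hold, and suppose that $\varphi$, $H_\mu$ and $\nabla_pH_\mu$ can be evaluated. For every $\kappa>0$ there is a constant $C$, depending only on $\kappa$ and $R$, with the following property. For all $d\ge1$ and $\varepsilon\in(0,1)$, a Monte Carlo algorithm returns, at any $(t,x)\in[0,1)\times\mathbb{R}^d$, estimates $\hat u$ and $\hat p$ such that*

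$$\mathbb{E}|\hat u-u(t,x)|^2+\mathbb{E}|\hat p-\nabla u(t,x)|^2\le\varepsilon^2.$$

*Its number of operations is at most*

*(i) $Cd\,\varepsilon^{-4-\kappa}$ in general;*

*(ii) $C\varepsilon^{-4-\kappa}$, if the functions $H_\mu$ do not depend on $x$ and $\nabla\varphi$ can also be evaluated.*

In (ii), the gradient of $\varphi$ exists almost everywhere, and we set it to zero elsewhere. The estimate $\hat p$ also provides nearly optimal controls.

**Corollary 2.1** *Consider the problem (2.1). Let $\hat p(t,x)$ be the output of Theorem 2.1, with random draws independent of the Brownian motion. The following bounds hold on average over these draws, with $C$ depending only on $\kappa$ and $R$.*

*(i) The feedback $\zeta_t=\nabla_pH_\varepsilon(t,X_t,\hat p(t,X_t))$ satisfies $\mathcal J(\zeta)\ge u(0,x)-C\varepsilon$.*

*(ii) Suppose that $\ell$ depends only on $z$. If this action is computed only at the dates $0,1/N,\dots,(N-1)/N$ and held in between, then $\mathcal J(\zeta)\ge u(0,x)-C(\varepsilon+N^{-1/4})$.*

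For radial Hamiltonians the exponent improves, and neither regularization nor gradients of the data are needed.

**Theorem 2.2** *Let Assumption 2.1 hold with $H(t,x,p)=h(t,x,|p|)$, and suppose that $\varphi$ and $h$ can be evaluated. For every $\kappa>0$ there is a constant $C$, depending only on $\kappa$, with the following property. For all $d\ge1$ and $\varepsilon\in(0,1)$, a Monte Carlo algorithm estimates $u(t,x)$, at any $(t,x)\in[0,1)\times\mathbb{R}^d$, with root-mean-square error at most $\varepsilon$ in at most*

$$Ce^{CR^2}\varepsilon^{-2-\kappa}$$

*operations. The same holds for $\nabla u(t,x)$ with $d$ times as many operations.*

The exponent 2 cannot be lowered. Indeed, for $\varphi=0$ and $h=h(t)$ the task is to integrate a bounded measurable function, which takes of the order of $\varepsilon^{-2}$ evaluations (cf. Novak (1988)). The exponential dependence on $R^2$ is necessary as well. This is why $R$ is kept fixed as $d$ grows.

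**Proposition 2.1** *Let $d\ge R^2$ and $H(p)=R|p|$. Suppose that an algorithm estimates $u(0,0)$ with root-mean-square error at most $R/50$ for every 1-Lipschitz $\varphi$, using at most $N$ evaluations of $\varphi$ or $\nabla\varphi$. Then $N\ge\frac12e^{R^2/8}$.*

## 3 Complexity theorems for nested expectations

We fix an exponent $A>2$. The letter $K$ denotes constants that depend only on $A$ and may change from line to line.

### 3.1 Mean-square error against cost

We consider functions $f(y,\omega)$ with values in a Euclidean space. Here $y$ is a deterministic argument and $\omega$ consists of a bounded number of random draws. We call $f$ *deterministic* when there is no $\omega$. We write $\|f\|_2:=\sup_y(\mathbb{E}|f(y,\omega)|^2)^{1/2}$.

**Definition 3.1** *We write $\langle f\rangle\le c$ if, for every $\varepsilon>0$, there is a procedure that receives $(y,\omega)$, uses fresh randomness and at most $(c/\varepsilon)^A$ operations, and returns $\hat f$ with $\|\hat f-f\|_2\le\varepsilon$. A procedure that uses no operation returns zero. The procedure must be the same for all the data that satisfy the assumptions.*

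Letting $\varepsilon$ decrease to $c$ shows that $\langle f\rangle\le c$ implies $\|f\|_2\le c$. An inequality such as $\langle f\rangle\le K\langle g\rangle$ means that any bound $c$ for $g$ gives the bound $Kc$ for $f$. Its proof builds the procedure for $f$ from the procedure for $g$.

**Theorem 3.1** *The following rules hold.*

*(i) (Sums) $\langle f_1+f_2\rangle\le K(\langle f_1\rangle+\langle f_2\rangle)$. If $f$ is computed exactly in a bounded number of operations and $\|f\|_2\le c$, then $\langle f\rangle\le Kc$.*

*(ii) (Weights) Let $g$ be deterministic. Let the point $Y(y,\omega)$ and the scalar $V(y,\omega)$ be computed exactly in a bounded number of operations, with $\|V\|_2\le a$. Then $\langle Vg(Y)\rangle\le Ka\langle g\rangle$.*

*(iii) (Composition) Let $\Phi(y,v)$ be deterministic, defined for $|v|\le r$, and $\Lambda$-Lipschitz in $v$. Let $g$ be deterministic with $|g|\le r$. Then $\langle\Phi(y,g(y))\rangle\le K(\langle\Phi\rangle+\Lambda\langle g\rangle)$.*

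*(iv) (Expectation) $\langle\mathbb{E}f\rangle\le K\langle f\rangle$.*

*(v) (Gradient) Let $g$ be deterministic and real-valued. Then $\langle\sigma\nabla P_{\sigma^2}g\rangle\le Kd^{1/A}\langle g\rangle$, where $\sigma>0$ is one more argument.*

Rule (iv) is the multilevel Monte Carlo method of Heinrich (1998) and Giles (2008). Its recursive use is the principle of the multilevel Picard schemes. Only rule (v) involves the dimension, and the next theorem avoids it when only the length of a gradient is needed.

**Theorem 3.2** *Let $G(y,Z,\omega)$ be real-valued, with $Z$ independent of $\omega$. Then $\big\langle\,|\mathbb{E}[GZ]|\,\big\rangle\le K\langle G\rangle$.*

The proof expresses the maximum over the unit ball as an expected sample maximum over two antithetic Gaussian candidates:

$$\max_{|z|\le1}z\cdot p=\sqrt{\pi/2}\;\mathbb{E}\max\{\xi\cdot p,-\xi\cdot p\}.\tag{3.1}$$

The candidate $\xi$ is then made a part of the simulated noise. The filter that recovers $\xi\cdot p$ is of the type used in the bound of Pisier (1980) on the Rademacher projection. Dimension-free estimators for inner products of gradients of smoothed functions were given by De et al. (2019). What we need in addition is that the loss is only a constant, so that the estimator can be iterated.

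### 3.2 The frozen Picard iteration

For a bounded Borel function $g$ on $\mathbb{R}^d$ with values in a Euclidean space, let

$$\operatorname{osc}_\sigma g:=\sup_y\big(\mathbb{E}|g(y+\sigma Z)-P_{\sigma^2}g(y)|^2\big)^{1/2}.$$

We write $D$ for the Jacobian matrix and $\|\cdot\|_F$ for the Frobenius norm.

**Property 3.1** *For all $\sigma,\tau>0$, $\beta\in(0,1)$ and $y,b\in\mathbb{R}^d$,*

$$\sigma\,DP_{\sigma^2}g(y)\,b=\mathbb{E}[g(y+\sigma Z)\,(b\cdot Z)],\tag{3.2}$$

$$\sigma\|DP_{\sigma^2}g(y)\|_F\le\operatorname{osc}_\sigma g\le\|g\|_\infty,\tag{3.3}$$

$$\operatorname{osc}_\sigma(P_\tau g)\le\|g\|_\infty\,(\sigma/\sqrt\tau)^\beta.\tag{3.4}$$

We first normalize the equation. For $\lambda>0$, let $w(t):=e^{\lambda(1-t)}$ and

$$F(t,x,q):=\frac{H(t,x,w(t)q)}{Rw(t)},\qquad F_\mu(t,x,q):=\frac{H_{\mu w(t)}(t,x,w(t)q)}{Rw(t)},\qquad\delta_0(t,\cdot):=\frac{\nabla P_{1-t}\varphi}{w(t)}.$$

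Under Assumption 2.1, $|F(t,x,0)|\le1$ and $F$ is 1-Lipschitz in $q$. Under Assumption 2.2,

$$|F_\mu-F|\le\mu,\qquad|\nabla_qF_\mu|\le1,\qquad\mu\nabla_qF_\mu\text{ is 1-Lipschitz in }q.\tag{3.5}$$

Equation (2.3) says that $q^*:=p/w$ solves

$$q^*=\delta_0+\mathcal Tq^*,\qquad\mathcal Tq(t,\cdot):=R\int_t^1e^{-\lambda(s-t)}\nabla P_{s-t}\big[F(s,\cdot,q(s,\cdot))\big]\,ds.\tag{3.6}$$

For the rest of this subsection, both assumptions are in force. Fix $\beta\in[1/2,1)$ and $\theta\in(0,1/2]$, and set $\eta:=(\theta/2)^{1/\beta}$. Choose $\lambda$, depending only on $R$, $\beta$ and $\theta$, so large that

$$28R\int_0^1e^{-\lambda\tau}\tau^{-(1+\beta)/2}\,d\tau\le\theta^2.\tag{3.7}$$

Suppose that the vector fields $\delta_0,\dots,\delta_n$ have been defined. For $0\le t<s<1$, let $X$ be a Brownian motion with $X_t=x$. For $m=0,\dots,n$, set

$$\sigma_m:=\eta^m\sqrt{(s-t)(1-s)/2},\qquad Y_m:=X_{s-\sigma_m^2},\qquad v_m:=P_{\sigma_m^2}\,\delta_{n-m}(s,\cdot).$$

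Thus $v_m(Y_m)$ is the forecast of $\delta_{n-m}(s,X_s)$ made at time $s-\sigma_m^2$. The newest correction $\delta_n$ is forecast first, and $\delta_0$ last. With $S_{-1}:=0$ and $I_{-1}:=0$, define

$$S_n:=F_{\theta^n}\Big(s,X_s,\sum_{m=0}^nv_m(Y_m)\Big),\qquad I_n(t,x):=R\int_t^1e^{-\lambda(s-t)}\nabla_x\mathbb{E}[S_n]\,ds,\qquad\delta_{n+1}:=I_n-I_{n-1}.\tag{3.8}$$

The approximation of $q^*$ is $q_n:=\delta_0+\dots+\delta_n=\delta_0+I_{n-1}$.

**Theorem 3.3** *For all $n\ge0$ and $t\in[0,1)$, the field $\delta_n(t,\cdot)$ is the gradient of a $C^1$ function, and*

$$\|\delta_n\|_\infty\le\theta^n,\qquad\operatorname{osc}_\sigma\delta_n(t,\cdot)\le\theta^n\Big(\frac{\sigma}{\sqrt{1-t}}\Big)^\beta\quad\text{for all }\sigma>0.\tag{3.9}$$

*Moreover $q^*=\sum_{n\ge0}\delta_n$, so that $\|q^*-q_n\|_\infty\le\theta^n$.*

**Theorem 3.4** *Let $d_*=d$ in case (i) of Theorem 2.1 and $d_*=1$ in case (ii). There is a constant $K_1\ge1$, depending only on $A$, such that if $\eta\le1/(2K_1R)$, then*

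$$\langle q_n\rangle\le K\,d_*^{1/A}\,(2K_1/\eta)^n\quad\text{for all }n\ge0.\tag{3.10}$$

The essential point in (3.10) is that the dimension is not raised to the power $n$. Two facts make this possible. First, once a forecast is frozen, the rest of the path smooths the effect of an error in it. Second, the chain rule calls for $Dv_m^{\top}b$ for a single vector $b$. Since $v_m$ is a gradient, this equals the directional derivative $Dv_m\,b$, which (3.2) estimates with no dimensional factor.

## 4 Illustrations

This section specializes the bounds to two action sets. The illustrations are analytical, and we make no claim about practical running times.

**Example 4.1** *Let $D_0=[-R/\sqrt d,R/\sqrt d]^d$ and $\ell=0$, so that $H(p)=Rd^{-1/2}\sum_j|p_j|$. The maximizer $\nabla_pH_\mu$ is obtained by clipping each coordinate of $Rp/\mu$. Let $\varphi$ be a Leaky ReLU network of any depth and width, with Lipschitz constant at most $M$, where $M\ge1$. By Theorem 2.1 (ii) and Remark 2.1, the optimal expected output is computed within $\varepsilon$ from $C(M/\varepsilon)^{4+\kappa}$ forward passes, backward passes, clippings, draws and vector operations. This number does not depend on $d$ or on the architecture.*

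**Example 4.2** *Let $D_0$ be the ball of radius $R$, and let $\ell$ depend on $z$ only through $|z|$. Then $H$ is radial and Theorem 2.2 applies. Evaluating $h$ is a maximization in one variable. The choice of candidates matters. For $n$ uniform points $\zeta_i$ of $D_0$, the sub-Gaussian maximal inequality gives $\mathbb{E}\max_i\zeta_i\cdot p\le R|p|\sqrt{2\ln(n)/d}$. Exponentially many uniform candidates are therefore needed to approach $R|p|$. The two Gaussian candidates of (3.1), multiplied by $R\sqrt{\pi/2}$, give $R|p|$ exactly on average. They typically lie outside $D_0$ and serve only to compute the value.*

Table 1 collects the bounds for fixed $R$, together with the sum that condition (1.1) requires to be bounded.

| Action set | Running reward | Access to $\varphi$ | $\sum_jL_j$ | Operations for the value |
|---|---|---|---|---|
| convex | concave in $z$ | values | up to $Rd$ | $O(d\,\varepsilon^{-4-\kappa})$ |
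| convex | concave in $z$, free of $x$ | values, gradients | up to $Rd$ | $O(\varepsilon^{-4-\kappa})$ |
| ball | radial in $z$ | values | $Rd$ | $O(\varepsilon^{-2-\kappa})$ |

Table 1: Cost of a root-mean-square error $\varepsilon$.

## 5 Appendix: Proofs in section 2

**Proof of Property 2.1.** (i) By (3.3), $\mathcal T$ maps bounded Borel fields to bounded Borel fields, and

$$\|\mathcal Tq-\mathcal Tq'\|_\infty\le R\sqrt{\pi/\lambda}\;\|q-q'\|_\infty.\tag{5.1}$$

For large $\lambda$ it is a contraction. Hence (2.3) has a unique bounded solution, and so does (3.6) for every $\lambda$. Differentiating (2.4) under the integral sign gives $\nabla u=p$.

(ii) Assumption 2.1 (ii) and the bounds $0\le H-H_\mu\le R\mu/2$ follow from $|z|\le R$ and $|\ell|\le1$. The function maximized in $H_\mu$ is $(\mu/R)$-strongly concave. Its maximizer is therefore unique, is $(R/\mu)$-Lipschitz in $p$, and equals $\nabla_pH_\mu$.

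For $g$ bounded and Borel, or Lipschitz, Itô's formula on $[0,s)$ and martingale convergence give

$$g(X_s)=P_sg(x)+\int_0^s\nabla P_{s-r}g(X_r)\cdot dX_r.$$

Apply this to $\varphi$ and to $H(s,\cdot,p(s,\cdot))$, and integrate the latter identity in $s$. The stochastic integrals are uniformly bounded in $L^2$, so the stochastic Fubini theorem and (2.3) yield

$$\varphi(X_1)+\int_0^1H(s,X_s,p_s)\,ds=u(0,x)+\int_0^1p_r\cdot dX_r.$$

Taking $\mathbb{E}^\zeta$ gives (2.5), whose integrand is nonnegative. Next, let $p'$ be any vector and $z=\nabla_pH_\mu(t,x,p')$. Then $z\cdot p'+\ell(t,x,z)\ge H(t,x,p')-R\mu/2$, so that

$$H(t,x,p)-z\cdot p-\ell(t,x,z)\le2R|p-p'|+R\mu/2.\tag{5.2}$$

Choosing $p'=p_t$ and letting $\mu\to0$ shows that $\sup_\zeta\mathcal J(\zeta)=u(0,x)$. □

**Proof of Theorem 2.1.** Choose $A>2$ and $\beta\in[1/2,1)$ such that $A(1+1/\beta)<4+\kappa$. Let $\Gamma:=2K_1/\eta=2K_1(2/\theta)^{1/\beta}$ and $\nu:=\ln\Gamma/\ln(1/\theta)$. Since $K_1$ depends only on $A$, we have $\nu\to1/\beta$ as $\theta\to0$. Fix $\theta$ so small that $\eta\le1/(2K_1R)$ and $A(1+\nu)\le4+\kappa$. Then fix $\lambda$ by (3.7).

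Let $n$ be the smallest integer with $2Re^\lambda\theta^n\le\varepsilon/4$. Then $\Gamma^n=\theta^{-n\nu}\le C\varepsilon^{-\nu}$. By Theorem 3.3, $\|wq_n-p\|_\infty\le\varepsilon/4$. With $s$ uniform on $(t,1)$ and $X_s=x+\sqrt{s-t}\,Z$, formula (2.4) reads

$$u(t,x)=P_{1-t}\varphi(x)+(1-t)R\;\mathbb{E}\big[w(s)F(s,X_s,q^*(s,X_s))\big].\tag{5.3}$$

Replacing $F$ by $F_{\theta^n}$ and $q^*$ by $q_n$ changes the last term by at most $2Re^\lambda\theta^n\le\varepsilon/4$.

By Theorem 3.4 and rules (i)–(iv), both $wq_n$ and this modified term satisfy $\langle\cdot\rangle\le Cd_*^{1/A}\varepsilon^{-\nu}$. Computing them within $\varepsilon/8$ takes at most $Cd_*\varepsilon^{-A(1+\nu)}$ operations. Finally, $\varphi(x+\sqrt{1-t}\,Z)$ has variance at most one by the Gaussian Poincaré inequality. An average of $\lceil64/\varepsilon^2\rceil$ samples thus gives $P_{1-t}\varphi(x)$ within $\varepsilon/8$. Each of $\hat u$ and $\hat p$ has root-mean-square error at most $\varepsilon/2$. □

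**Proof of Corollary 2.1.** The algorithm makes a bounded number of draws, and its output is a Borel function of $(t,x)$ and of these draws. We use the same draws at all points. The Girsanov density of any control has $L^2$ norm at most $e^{R^2/2}$.

Suppose that $\zeta_t=\nabla_pH_\varepsilon(t,X_t,p'_t)$ for some process $p'$. By (2.5), (5.2) and the Cauchy–Schwarz inequality, the average loss is at most

$$2Re^{R^2/2}\int_0^1\big(\mathbb{E}|p_t-p'_t|^2\big)^{1/2}dt+R\varepsilon/2,$$

where $\mathbb{E}$ refers to the reference measure and the draws. In (i), the integrand is at most $\varepsilon$.

In (ii), $p'_t=\hat p(t',X_{t'})$, where $t'$ is the last date not after $t$. By (2.3) and (3.3), $|p(t',\cdot)-P_{t-t'}p(t,\cdot)|\le CN^{-1/2}$. Summing (3.9) over $n$ gives $\operatorname{osc}_{\sqrt{t-t'}}\,p(t,\cdot)\le C(N(1-t))^{-\beta/2}$. The integrand is therefore at most $\varepsilon+CN^{-1/2}+C(N(1-t))^{-\beta/2}$. Since $1/2\le\beta<1$, the claim follows. □

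**Proof of Theorem 2.2.** Take $A=2+\kappa$. Choose $\lambda$ such that $\gamma:=R\sqrt{\pi/\lambda}\le1/3$, with a further restriction below. Write $F(t,x,q)=f(t,x,|q|)$. We use the ordinary Picard iterates $\bar q_0:=0$ and $\bar q_{n+1}:=\delta_0+\mathcal T\bar q_n$. By induction $|\bar q_n|\le2$, and $\bar q_n\to q^*$ uniformly by (5.1).

Let $\tau$ have the density $\sqrt{\lambda/\pi}\,\tau^{-1/2}e^{-\lambda\tau}$ on $(0,\infty)$, so that $2\lambda\tau$ is the square of a standard Gaussian scalar. By (3.2), $\bar q_{n+1}(t,x)=\mathbb{E}[G_nZ]$, where

$$G_n:=\frac{\varphi(x+\sqrt{1-t}\,Z)-\varphi(x+\sqrt{1-t}\,Z')}{w(t)\sqrt{1-t}}+\gamma\,\mathbf 1_{\{\tau<1-t\}}\,g_n(t+\tau,x+\sqrt\tau Z),$$

$g_n:=f(\cdot,\cdot,|\bar q_n|)$, and $Z$, $Z'$, $\tau$ are independent. The first term has $L^2$ norm at most $\sqrt2$ by the Poincaré inequality.

Rule (iii) gives $\langle g_n\rangle\le K(1+\langle|\bar q_n|\rangle)$. Here $f$ is extended evenly in its last argument. Rules (i) and (ii) and Theorem 3.2 then give

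$$\langle|\bar q_{n+1}|\rangle\le K_0\big(1+\gamma\langle|\bar q_n|\rangle\big),$$

with $K_0\ge2$ depending only on $A$. We take $\gamma=1/(2K_0)$, that is, $\lambda=4\pi K_0^2R^2$. Then $\langle|\bar q_n|\rangle\le2K_0$ and $\langle g_n\rangle\le K$ for all $n$.

Use (5.3) with $\bar q_n$ in place of $q^*$, for $n$ so large that the resulting error is below $\varepsilon/2$. By rules (ii) and (iv), its last term satisfies $\langle\cdot\rangle\le KRe^\lambda$. Its first term is treated as in the proof of Theorem 2.1. This gives the stated cost for $u$.

For the gradient, rules (v), (ii) and (iv) give $\langle\mathcal T\bar q_n\rangle\le Kd^{1/A}$. The bound (6.4) below, with $d_*=d$, uses only the values of $\varphi$ and gives $\langle\delta_0\rangle\le Kd^{1/A}$. Hence $\langle w\bar q_{n+1}\rangle\le Ke^\lambda d^{1/A}$. □

**Proof of Proposition 2.1.** For a unit vector $e$, the function

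$$\varphi_e(x):=\tfrac12\Big(e\cdot x-\frac{R|x|}{2\sqrt d}\Big)_+$$

is 1-Lipschitz. The constant control $Re$ and Jensen's inequality give

$$u(0,0)\ge\frac R2\Big(1-\frac{\sqrt{d+R^2}}{2\sqrt d}\Big)>\frac R7.$$

For $\varphi=0$ the value is zero. By Chebyshev's inequality, the output is at most $R/14$ with probability at least $0.92$ for $\varphi=0$, and with probability at most $0.08$ for $\varphi_e$.

Now let $e$ be uniform on the sphere. At a given $x\ne0$, the value or the gradient of $\varphi_e$ can be nonzero only if $e\cdot x/|x|\ge R/(2\sqrt d)$. This has probability at most $e^{-R^2/8}$, because a cap $\{e_1\ge a\}$ has measure at most $\exp(-da^2/2)$ (cf. Ball (1997)). At $x=0$ both are zero. With the same internal randomness, the runs on $0$ and on $\varphi_e$ thus differ with probability at most $N\exp(-R^2/8)$. Hence $N\exp(-R^2/8)\ge0.84$. □

## 6 Appendix: Proofs in section 3

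### 6.1 Proofs in subsection 3.1

**Proof of Theorem 3.1.** In each rule, let $c$ be the right-hand side without the factors $K$ and $d^{1/A}$. The function to be computed satisfies $\|\cdot\|_2\le c$, so we return zero when $\varepsilon\ge c$. When $\varepsilon<c$, a bounded number of extra operations is absorbed in $(Kc/\varepsilon)^A$.

(i) Compute each summand within $\varepsilon/2$. For the second claim, compute $f$ exactly.

(ii) Compute $g(Y)$ within $\varepsilon/a$ and multiply by $V$. The error bound for $g(Y)$ holds conditionally on $\omega$, so the total error is at most $\varepsilon$.

(iii) Compute $g(y)$ within $\varepsilon/(2\Lambda)$ and project the result on the ball of radius $r$, which does not increase the error. Then compute $\Phi$ at this point within $\varepsilon/2$.

(iv) Let $\hat f_i$ be the procedure of accuracy $c2^{-i}$, with $\hat f_0=0$. It costs at most $2^{Ai}$. When $\hat f_i$ and $\hat f_{i-1}$ receive the same $\omega$, we have $\|\hat f_i-\hat f_{i-1}\|_2\le3c2^{-i}$.

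Fix $L\ge1$ and $B:=(A+2)/2$, and let $N_i:=\lceil2^{B(L-i)}\rceil$. For each $i=1,\dots,L$, average $N_i$ independent copies of $\hat f_i-\hat f_{i-1}$, and add the $L$ averages. The bias is at most $c2^{-L}$. Since $2<B<A$, the variance and the cost are respectively at most

$$\sum_{i=1}^L\frac{9c^24^{-i}}{N_i}\le Kc^24^{-L}\qquad\text{and}\qquad K\sum_{i=1}^LN_i2^{Ai}\le K2^{AL}.$$

Take the smallest $L$ for which the resulting error bound is at most $\varepsilon$.

(v) By (3.2), the target is $\mathbb{E}[g(y+\sigma Z)Z]$. Proceed as in (iv), with $dN_i$ copies of $(\hat g_i-\hat g_{i-1})(y+\sigma Z)\,Z$ at level $i$. Each copy has second moment at most $9dc^24^{-i}$, so the variance bound is unchanged. The bias $|\mathbb{E}[(\hat g_L-g)(y+\sigma Z)Z]|$ is at most $c2^{-L}$ by Bessel's inequality. The cost is multiplied by $d$. □

**Proof of Theorem 3.2.** Let $\langle G\rangle\le c$ and $p:=\mathbb{E}[GZ]$, so that $|p|\le c$. It suffices to prove $\langle\xi\cdot p\rangle\le Kc$, with $\xi$ as the random argument. The same bound then holds for $|\xi\cdot p|$, and (3.1) and rule (iv) conclude.

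Let $\phi$ be uniform on $[0,2\pi]$. Set $r:=\frac12\sin\phi$ and $\chi_j:=4\sum_{l=1}^jl\sin(l\phi)$, so that $|\chi_j|\le4j^2$. Every trigonometric polynomial $\psi$ of degree at most $j$ satisfies $\mathbb{E}[\chi_j\psi(\phi)]=2\psi'(0)$. Hence $\mathbb{E}[\chi_jr^k]=\mathbf 1_{\{k=1\}}$ for $0\le k\le j$. As $|r|\le1/2$, it follows that

$$\big|\mathbb{E}[\chi_jr^k]-\mathbf 1_{\{k=1\}}\big|\le4j^22^{-j}\quad\text{for all }k\ge0.\tag{6.1}$$

Let $\hat G_i$, $L$ and $N_i$ be as in the proof of rule (iv), and let $j_i:=2(L-i)+1$. With $\xi$, $\phi$, $Z'$ and $\omega$ independent, define

$$U_i:=\chi_{j_i}\cdot(\hat G_i-\hat G_{i-1})\big(y,\;r\xi+\sqrt{1-r^2}\,Z',\;\omega\big).$$

Given $\phi$, the vector $r\xi+\sqrt{1-r^2}Z'$ is standard Gaussian. Therefore $\|U_i\|_2\le12j_i^2c2^{-i}$.

Let $\sum_k\Delta_{i,k}$ be the Hermite chaos expansion of $z\mapsto\mathbb{E}[(\hat G_i-\hat G_{i-1})(y,z,\omega)]$. This function has Gaussian $L^2$ norm at most $3c2^{-i}$, and $\Delta_{i,1}(\xi)=\xi\cdot\mathbb{E}[(\hat G_i-\hat G_{i-1})Z]$. Mehler's formula gives $\mathbb{E}[U_i\mid\xi]=\sum_k\mathbb{E}[\chi_{j_i}r^k]\,\Delta_{i,k}(\xi)$. By (6.1) and orthogonality,

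$$\big\|\mathbb{E}[U_i\mid\xi]-\Delta_{i,1}(\xi)\big\|_2\le12j_i^22^{-j_i}c2^{-i}.$$

These bounds sum over $i$ to at most $Kc2^{-L}$. Moreover, $\sum_i\Delta_{i,1}(\xi)=\xi\cdot\mathbb{E}[\hat G_LZ]$ is within $c2^{-L}$ of $\xi\cdot p$ in $L^2$, by Bessel's inequality.

For each $i$, average $N_i$ copies of $U_i$ that are independent given $\xi$, and add the averages. The expected conditional variance is at most $\sum_i144j_i^4c^24^{-i}/N_i\le Kc^24^{-L}$. The total error is thus at most $Kc2^{-L}$. The cost is at most $K\sum_iN_i(j_i+2^{Ai})\le K2^{AL}$. □

### 6.2 Proofs in subsection 3.2

**Proof of Property 3.1.** Differentiating the Gaussian density gives (3.2), in which $g$ may be replaced by $g-P_{\sigma^2}g(y)$. Bessel's inequality, applied to each component of $g$, gives (3.3). The Gaussian Poincaré inequality and (3.3) give

$$\operatorname{osc}_\sigma(P_\tau g)\le\sigma\sup_y\|DP_\tau g(y)\|_F\le\|g\|_\infty\,\sigma/\sqrt\tau.$$

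This oscillation is also at most $\|g\|_\infty$. Since $\min\{1,a\}\le a^\beta$, (3.4) follows. □

**Proof of Theorem 3.3.** We have $\delta_0=P_{1-t}(\nabla\varphi)/w$ and $|\nabla\varphi|\le1$, so (3.4) gives (3.9) for $n=0$. Assume the claims for the indices up to $n$. Fix $t<s$ and write $\tau=s-t$. Since $\sigma_m/\sqrt{1-s}\le\eta^m$ and $\eta^\beta=\theta/2$,

$$\operatorname{osc}_{\sigma_m}\delta_{n-m}(s,\cdot)\le\theta^{n-m}\eta^{\beta m}=2^{-m}\theta^n,\qquad m=0,\dots,n.\tag{6.2}$$

All the forecast times $s-\sigma_m^2$ are at least $t+\tau/2$. Conditionally on any value of $X_{t+\tau/2}$, the bound (6.2) therefore controls the $L^2$ distance between $v_m(Y_m)$ and $\delta_{n-m}(s,X_s)$. Together with (3.5), this gives, in the conditional $L^2$ norm,

$$\big\|S_n-F(s,X_s,q_n(s,X_s))\big\|\le\theta^n+\sum_{m=0}^n2^{-m}\theta^n\le3\theta^n.\tag{6.3}$$

For $n\ge1$, it follows that $\|S_n-S_{n-1}\|\le3\theta^n+\theta^n+3\theta^{n-1}\le7\theta^{n-1}$. The bound $7\theta^{n-1}$ also holds for $n=0$, because $|S_0|\le3$.

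By the Markov property, $\mathbb{E}[S_n-S_{n-1}]=P_{\tau/2}g(x)$ for some $g$ with $\|g\|_\infty\le7\theta^{n-1}$. Its gradient is $P_{\tau/4}(\nabla P_{\tau/4}g)$. By (3.3) and (3.4), this gradient is bounded by $14\theta^{n-1}\tau^{-1/2}$, and its oscillation at scale $\sigma$ is at most $28\theta^{n-1}\sigma^\beta\tau^{-(1+\beta)/2}$. Integrating in $s$ and using (3.7), we obtain

$$\|\delta_{n+1}\|_\infty\le\theta^{n+1},\qquad\operatorname{osc}_\sigma\delta_{n+1}(t,\cdot)\le\theta^{n+1}\sigma^\beta.$$

This implies (3.9) for $n+1$. By dominated convergence, $\delta_{n+1}(t,\cdot)$ is the gradient of the $C^1$ function $R\int_t^1e^{-\lambda(s-t)}\mathbb{E}[S_n-S_{n-1}]\,ds$. The induction is complete.

The fields $q_n$ thus converge uniformly to a bounded field $q_\infty$. The same smoothing argument, applied to (6.3), shows that $\|I_n-\mathcal Tq_n\|_\infty\to0$. Passing to the limit in $q_{n+1}=\delta_0+I_n$ with (5.1) gives $q_\infty=\delta_0+\mathcal Tq_\infty$. By uniqueness $q_\infty=q^*$, and $\|q^*-q_n\|_\infty\le\theta^{n+1}/(1-\theta)\le\theta^n$. □

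**Proof of Theorem 3.4.** *Step 1: the first field.* We claim that

$$\langle\delta_0\rangle\le Kd_*^{1/A}.\tag{6.4}$$

For $\varepsilon\ge1$ we return zero. Otherwise we use a plain Monte Carlo average, divided by $w(t)\ge1$. In case (ii), the samples are $\nabla\varphi(x+\sqrt{1-t}\,Z)$, whose norm is at most one. In case (i), the samples are $GZ$ with

$$G=\big(\varphi(x+\sqrt{1-t}\,Z)-\varphi(x+\sqrt{1-t}\,Z')\big)/\sqrt{1-t}.$$

Gaussian concentration bounds $\mathbb{E}[G^4]$ by an absolute constant, so $\mathbb{E}|GZ|^2\le Kd$ by the Cauchy–Schwarz inequality. In both cases $Kd_*\varepsilon^{-2}\le Kd_*\varepsilon^{-A}$ samples suffice.

*Step 2: a backward recursion.* Fix $n$ and let $\mu:=\theta^n$. The times $t<s$ are treated as arguments and omitted from the notation. Set $\sigma_{-1}^2:=s-t$, $Y_{-1}:=X_t$ and $\sigma_{n+1}:=0$. For $m=-1,\dots,n$, define

$$\Psi_m(y,q):=\mathbb{E}\Big[F_\mu\Big(s,X_s,q+\sum_{j=m+1}^nv_j(Y_j)\Big)\,\Big|\,Y_m=y\Big].$$

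Then $\Psi_n(\cdot,q)=P_{\sigma_n^2}F_\mu(s,\cdot,q)$ and $\mathbb{E}[S_n]=\Psi_{-1}(x,0)$. For $m=0,\dots,n$,

$$\Psi_{m-1}(y,q)=\mathbb{E}\big[\Psi_m(Y,q+v_m(Y))\big],\qquad Y:=y+\sqrt{\sigma_{m-1}^2-\sigma_m^2}\;Z.\tag{6.5}$$

By downward induction, each $\Psi_m$ is $C^1$, with derivatives that are bounded when $q$ stays bounded. We may therefore differentiate (6.5) under the expectation. For $m\ge0$, set

$$a_m:=\sigma_m\nabla_y\Psi_m,\qquad b_m:=\mu\nabla_q\Psi_m,\qquad M_m(y,b):=\frac{\sigma_m}{\mu}\,Dv_m(y)\,b\quad\text{for }|b|\le\mu.$$

By Theorem 3.3, $v_m$ is the gradient of a smooth function, so $Dv_m$ is symmetric. The chain rule gives

$$\mu\nabla_q\Psi_{m-1}(y,q)=\mathbb{E}\big[b_m(Y,q+v_m(Y))\big],\tag{6.6}$$

$$\sigma_m\nabla_y\Psi_{m-1}(y,q)=\mathbb{E}\Big[a_m(Y,q+v_m(Y))+M_m\big(Y,b_m(Y,q+v_m(Y))\big)\Big].\tag{6.7}$$

*Step 3: three Lipschitz bounds.* By (3.5), $|b_m|\le\mu$ and $b_m$ is 1-Lipschitz in $q$.

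The difference $\Psi_m(\cdot,q)-\Psi_m(\cdot,q')$ is the image under $P_{\sigma_m^2-\sigma_{m+1}^2}$ of a function bounded by $|q-q'|$. Since $\sigma_m^2-\sigma_{m+1}^2\ge\sigma_m^2/4$, (3.3) shows that $a_m$ is 2-Lipschitz in $q$.

Finally, (3.3) and (6.2) give $\sigma_m\|Dv_m\|_F\le\mu$. Hence $M_m$ is 1-Lipschitz in $b$.

*Step 4: the cost of one step.* We restrict $a_m$ and $b_m$ to $|q|\le\sum_{j=0}^m\theta^{n-j}$, and $\Psi_{-1}$ to $q=0$. These radii are at most 2. They are compatible with (6.6) and (6.7), because $|v_m|\le\theta^{n-m}$. Let $e_j$ be a bound for $\langle\delta_j\rangle$, and let $c_m$ be a common bound for $\langle a_m\rangle$ and $\langle b_m\rangle$.

For $|q|\le2$, the functions $F_\mu$ and $\mu\nabla_qF_\mu$ are bounded by 4 and are evaluated exactly. Rules (i), (ii) and (iv) give $\langle b_n\rangle\le K$. Rule (v) gives $\langle a_n\rangle\le Kd^{1/A}$, and in case (ii) we simply have $a_n=0$. So we may take

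$$c_n\le Kd_*^{1/A}.\tag{6.8}$$

This is the only use of rule (v) in the present proof.

By the definition of $v_m$ and by (3.2),

$$v_m(y)=\mathbb{E}[\delta_{n-m}(s,y+\sigma_mZ)],\qquad M_m(y,b)=\mathbb{E}\Big[\delta_{n-m}(s,y+\sigma_mZ)\,\frac{b\cdot Z}{\mu}\Big].$$

The weight $b\cdot Z/\mu$ has $L^2$ norm at most one. Rules (ii) and (iv) thus give $\langle v_m\rangle\le Ke_{n-m}$ and $\langle M_m\rangle\le Ke_{n-m}$.

Use rule (iii) to insert $v_m$ into $a_m$ and $b_m$, and use it again to insert the resulting $b_m$ into $M_m$. By Step 3, the Lipschitz constants involved are at most 2. Rules (i), (ii) and (iv) then show that the left-hand sides of (6.6) and (6.7) satisfy $\langle\cdot\rangle\le K(c_m+e_{n-m})$. Since $\sigma_{m-1}/\sigma_m=1/\eta$ for $m\ge1$, we may take

$$c_{m-1}\le\frac K\eta\,(c_m+e_{n-m}),\qquad m=1,\dots,n.\tag{6.9}$$

For $m=0$, we obtain $\langle\sigma_0\nabla_x\mathbb{E}[S_n]\rangle\le K(c_0+e_n)$.

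Now draw $s=t+(1-t)\sin^2\phi$, with $\phi$ uniform on $(0,\pi/2)$. Its density on $(t,1)$ is $1/(\pi\sqrt{(s-t)(1-s)})=1/(\sqrt2\,\pi\sigma_0)$. Thus $I_n$ is the expectation over $s$ of $\sqrt2\,\pi R\,e^{-\lambda(s-t)}\sigma_0\nabla_x\mathbb{E}[S_n]$. Rules (ii) and (iv) give

$$\langle I_n\rangle\le KR\,(c_0+e_n).\tag{6.10}$$

*Step 5: the induction on $n$.* Let $K_1\ge1$ dominate the constants in rule (i), (6.4), (6.8), (6.9) and (6.10). None of them depends on $n$, $m$, $d$, $R$, $\beta$, $\theta$ or $\lambda$. Put $E:=K_1d_*^{1/A}$ and $\Gamma:=2K_1/\eta$.

We show that $e_j=E\Gamma^j$ is a valid bound for all $j$. This is (6.4) for $j=0$. Assume it for $j\le n$. By (6.8), (6.9) and downward induction on $m$, we may take $c_m=E\Gamma^{n-m}$. Then (6.10) gives $\langle I_n\rangle\le2K_1RE\Gamma^n$, and the same bound holds for $I_{n-1}$. Therefore

$$\langle\delta_{n+1}\rangle\le4K_1^2RE\Gamma^n\le E\Gamma^{n+1},$$

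where the last inequality uses $\eta\le1/(2K_1R)$. Finally, $q_n=\delta_0+I_{n-1}$ and $2K_1R\le\Gamma$ give $\langle q_n\rangle\le2K_1E\Gamma^n$, which is (3.10). □

## References

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pp. 1–58. Cambridge University Press.

Beck, C., A. Jentzen, K. Kleinberg, and T. Kruse (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *arXiv:2303.03390*.

De, A., E. Mossel, and J. Neeman (2019). Is your function low dimensional? In *Proceedings of the Thirty-Second Conference on Learning Theory*. PMLR.

E, W., M. Hutzenthaler, A. Jentzen, and T. Kruse (2019). On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. *Journal of Scientific Computing 79*, 1534–1571.

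El Karoui, N., S. Peng, and M.-C. Quenez (1997). Backward stochastic differential equations in finance. *Mathematical Finance 7*(1), 1–71.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research 56*(3), 607–617.

Gobet, E., J.-P. Lemor, and X. Warin (2005). A regression-based Monte Carlo method to solve backward stochastic differential equations. *The Annals of Applied Probability 15*(3), 2172–2202.

Han, J., A. Jentzen, and W. E (2018). Solving high-dimensional partial differential equations using deep learning. *Proceedings of the National Academy of Sciences 115*(34), 8505–8510.

Heinrich, S. (1998). Monte Carlo complexity of global solution of integral equations. *Journal of Complexity 14*(2), 151–175.

Huré, C., H. Pham, A. Bachouch, and N. Langrené (2021). Deep neural networks algorithms for stochastic control problems on finite horizon: Convergence analysis. *SIAM Journal on Numerical Analysis 59*(1), 525–557.

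Hutzenthaler, M., A. Jentzen, and T. Kruse (2022). Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. *Foundations of Computational Mathematics 22*, 905–966.

Hutzenthaler, M. and T. Kruse (2020). Multilevel Picard approximations of high-dimensional semilinear parabolic differential equations with gradient-dependent nonlinearities. *SIAM Journal on Numerical Analysis 58*(2), 929–961.

Kappen, H. J. (2005). Linear theory for control of nonlinear stochastic systems. *Physical Review Letters 95*, 200201.

Lasry, J.-M. and P.-L. Lions (1986). A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics 55*, 257–266.

Li, Q. and L. A. Abbas-Turki (2023). Global random maximization of feedforward neural network. *Preprint*.

Meunier, M., C. Reisinger, and Y. Zhang (2025). Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. *arXiv:2503.21224*.

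Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France 93*, 273–299.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming 103*, 127–152.

Neufeld, A., T. A. Nguyen, and S. Wu (2023). Multilevel Picard approximations overcome the curse of dimensionality in the numerical approximation of general semilinear PDEs with gradient-dependent nonlinearities. *Preprint*.

Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Springer.

Pisier, G. (1980). Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert. *Annales Scientifiques de l'École Normale Supérieure 13*(1), 23–43.
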